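\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\noindent{\em Proof:}}{\hfill$\Box$\vspace{2ex}}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}

\begin{document}
\title{\bf Limits and Effective Depth of Deep Residual Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep Residual Networks (ResNets) are built from blocks close to the identity, and they converge with increasing depth when the weights and biases of the blocks are summable. We determine what this design costs in approximation power. We first show that, under the known convergence condition for convolutional ResNets, every differentiable limit is affine. If instead the blocks are allowed any sizes with a divergent sum, then every continuous function is a limit. We then prove that the sum $M$ of the block weights plays the role that depth plays in a plain network. With bounded input and output layers, a ResNet with $n\ge M\ge1$ blocks and fan-in $w$ cannot approximate a non-affine $C^2$ function faster than $(3wn/M)^{-CM}$. Once $M$ exceeds a constant, this bound is attained for every polynomial, up to the constant in the exponent. For a fixed large $M$, every non-affine smooth function has best error $n^{-\Theta(M)}$. In particular, blocks of bounded size that tend to the identity never converge exponentially to such a function. The main tool is an inequality for the slope jumps of a maximum of piecewise linear functions.

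\medskip
\noindent{\bf Keywords:} deep residual networks, ReLU networks, infinite depth, convergence rates, effective depth, saturation
\end{abstract}

\section{Introduction}

Much of the progress of deep learning has come from architectures that allow more layers to be trained. The Residual Network (ResNet) \cite{He1,He2} is the best known of them. It adds the input of each block to its output, so that a block with small weights is close to the identity. Hundreds of such blocks can then be stacked.

Approximation theory gives a precise reason to want many layers. The best error with which a plain ReLU network of depth $L$ and width $W$ approximates $x^2$ is $W^{-\Theta(L)}$. The lower bound comes from counting linear pieces and holds for all non-affine smooth functions \cite{PV,SS,Telgarsky,Yarotsky}. The upper bound comes from composing sawtooth functions \cite{LSYZ,Yarotsky}, and it underlies the exponential convergence of deep networks for analytic functions \cite{EW}. The layers in these constructions are far from the identity. Near-identity blocks are also known to be expressive \cite{BEL,EMW,HM}, but those results do not say whether they retain this benefit of depth.

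The work closest to ours is that of Huang and Zhang \cite{HZ}, which builds on \cite{XZ}. They proved that a ResNet with weight matrices $W^{(k)}_m$ converges pointwise as blocks are added, provided that
\begin{equation}\label{eq:HZ}
\sum_k\prod_m\|W^{(k)}_m\|<+\infty
\end{equation}
and that a similar series for the biases converges. For convolutional ResNets they stated the condition in terms of the filter masks. Their theorem leaves open which functions can be limits, and how fast a network with a given value of the sum (\ref{eq:HZ}) can approach a target.

Three other lines of work bear on these questions. Veit, Wilber and Belongie \cite{VWB} observed experimentally that ResNets behave like ensembles of much shallower networks. Jiao, Wang and Yang \cite{JWY} approximated $x^2$ at a quadratic rate by plain networks of bounded norm, and contrasted this with the exponential rate of \cite{Yarotsky}, for which their norm bound grows. Finally, weight norms control the total variation of the derivative of a univariate network, both shallow \cite{SESS} and deep \cite{NN}. Such a bound cannot answer our questions, since smooth functions satisfy it too.

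The present paper answers the second question up to constants in the exponent. It answers the first completely in one variable, and for differentiable functions in any number of variables.

\begin{enumerate}
\item Under the condition of \cite{HZ} for convolutional ResNets, the limit is an absolutely convergent series of ReLU functions on every segment. Hence {\em no non-affine differentiable function is a limit}. Summability is exactly the obstruction: with any prescribed block sizes of divergent sum, every continuous function is a limit (Theorems \ref{thm:limit} and \ref{thm:dichotomy}).

\item The weights may also be chosen afresh for each depth $n$. Suppose that the total weight is at most $M$, where $1\le M\le n$, that the fan-in is $w$, and that the input and output layers are bounded. Then the error for a non-affine $C^2$ function is at least of order
\[
(3wn/M)^{-CM}.
\]
This is the bound for a plain network of depth $M$ and width $3wn/M$. The exponent is independent of the dimension of the state, and thus of the size of the images. Counting linear pieces gives only an exponentially small lower bound (Theorem \ref{thm:lower}).

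\item The bound is sharp. For every non-affine polynomial it is attained simultaneously in $n$, $w$, $M$ and the norms of the outer layers. For every non-affine $C^\infty$ function and every large fixed $M$, the best error is $n^{-\Theta(M)}$ (Theorem \ref{thm:main}).

\item For a single infinite network whose $k$-th block has weight at most $k^{-\beta}$, the fastest convergence to a non-affine smooth function is $\exp(-\Theta(n^{1-\beta}\log n))$ if $0<\beta<1$, and $\exp(-\Theta(\log^2n))$ if $\beta=1$. For $\beta>1$ there is no such convergence (Theorem \ref{thm:single}).
\end{enumerate}

Our method measures the slope jumps of a network in an $\ell^r$ quasi-norm with $r<1$. Such exponents are a classical device of nonlinear approximation \cite{DeVore}. The main difficulty is the ReLU that follows each shortcut in \cite{He1,HZ}. It acts $n$ times and carries no small weight, so it cannot be estimated one block at a time.

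Section \ref{sec:setting} fixes the notation. Section \ref{sec:max} proves the inequality for maxima, and Section \ref{sec:line} applies it to ResNets. Section \ref{sec:limits} describes the limits. Section \ref{sec:construction} builds accurate networks of small total weight, and Section \ref{sec:rates} determines the rates.

\section{Deep Residual Networks}\label{sec:setting}

We begin with the networks and the quantities that measure them. Fix $p\in[1,+\infty]$, and let $\|\cdot\|$ denote the $\ell^p$ norm and the matrix norm it induces. The function $\sigma(t):=\max(t,0)$ acts componentwise. A ResNet with input $x\in[0,1]^d$, states $x^{(k)}\in\R^D$ and scalar output is given by
\begin{equation}\label{eq:resnet}
x^{(0)}=\sigma(W_sx+b_s),\qquad x^{(k)}=\sigma\bigl(x^{(k-1)}+F_k(x^{(k-1)})\bigr),\qquad \cN_n(x)=W_ox^{(n)}+b_o.
\end{equation}
The residual branch $F_k$ is a composition of $q_k\le q$ affine maps $y\mapsto W^{(k)}_my+b^{(k)}_m$, with $\sigma$ between consecutive ones. No condition is imposed on the biases.

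\begin{definition}{\bf (Total weight)}
Let $|W|$ be the matrix of the absolute values of the entries of $W$. The weight of the $k$-th block is
\[
\tau_k:=\prod_{m=1}^{q_k}\bigl\|\,|W^{(k)}_m|\,\bigr\|,
\]
and the total weight is $\sum_k\tau_k$. The network has fan-in at most $w$, where $w\ge1$, if each row of each $W^{(k)}_m$ has at most $w$ nonzero entries.
\end{definition}

If $p\in\{1,+\infty\}$, or if the widths of the blocks are bounded, then $\sum\tau_k<+\infty$ is equivalent to (\ref{eq:HZ}). Convolutional ResNets with zero padding and global average pooling have the form (\ref{eq:resnet}) by \cite[Section 3]{HZ}. For them, $|W|$ is the matrix of the filter mask with its entries replaced by their absolute values. The bound on $\|W\|$ in \cite[Lemma 6.1]{HZ} depends only on these absolute values. Consequently, the series of filter norms in \cite[Theorem 6.2]{HZ} dominates our total weight. The fan-in is at most the number of entries of a mask times the number of input channels, whatever the size of the image.

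For given $D,q,w$, for $M>0$ and $A\ge1$, and for a continuous $f$ on $[0,1]^d$, we set
\[
E_f(n,M,A):=\inf\Bigl\{\|f-\cN_n\|_{L^\infty([0,1]^d)}:\ \sum_{k=1}^n\tau_k\le M,\ \|W_o\|\|W_s\|\le A\Bigr\}.
\]
A zero block does not change the state, so $E_f$ is nonincreasing in $n$. The two budgets will enter the results through a single number.

\begin{definition}{\bf (Effective depth)}
The effective depth $L=L(M,A)$ is the least integer $L\ge M$ such that $(2L/M)^L\ge A$.
\end{definition}

Thus $L=\lceil M\rceil$ whenever $A\le2^M$. For fixed $M$ and large $A$, we have $L\sim\log A/\log\log A$. We shall use the inequality
\begin{equation}\label{eq:A}
A^{-1/s}\le 2M/L\qquad\mbox{for integers }1\le s<L.
\end{equation}
If $L-1<M$, it holds because the right side is at least $1$. Otherwise the minimality of $L$ gives $A>(2(L-1)/M)^{L-1}\ge(L/M)^s$.

\section{Maxima of Piecewise Linear Functions}\label{sec:max}

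This section contains the two facts about functions of one variable on which the lower bounds rest. Let $\cS$ be the space of continuous piecewise linear functions on $\R$ that have finitely many pieces and are constant near $-\infty$. For $u\in\cS$ put $a_u(s):=u'(s+)-u'(s-)$, so that
\[
u(t)=u(-\infty)+\sum_sa_u(s)\sigma(t-s).
\]
For $\theta\ge0$ and $\lambda>0$ we write
\[
r:=\frac1{1+\theta},\qquad [u]_\theta:=\|a_u\|_{\ell^r}=\Bigl(\sum_s|a_u(s)|^r\Bigr)^{1/r},\qquad \Psi_\lambda(u):=\sum_s\min(|a_u(s)|,\lambda).
\]
The number $[u]_0$ is the total variation of $u'$. If a unit variation is spread evenly over $K$ points, then $[u]_\theta=K^\theta$. Subadditivity of $t^r$ and H\"older's inequality give
\begin{equation}\label{eq:quasi}
\|a_1+\dots+a_m\|_{\ell^r}\le m^\theta\bigl(\|a_1\|_{\ell^r}+\dots+\|a_m\|_{\ell^r}\bigr).
\end{equation}

\subsection{Slope Jumps of a Maximum}

It is known that taking positive parts preserves bounded variation of the derivative \cite{Savare}. We need to control how far a maximum of many functions can spread this variation.

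\begin{lemma}\label{lem:max}
Let $h_1,\dots,h_m\in\cS$ and $h:=\max_kh_k$. Let $\mu$ be a finitely supported function on $\R$ with $|a_{h_k}|\le\mu$ for all $k$. Then for all $\lambda>0$ and $\theta\ge0$,
\begin{equation}\label{eq:max}
\Psi_\lambda(h)\le\sum_s\min(3\mu(s),m\lambda),\qquad [h]_\theta\le3m^\theta\|\mu\|_{\ell^r}.
\end{equation}
\end{lemma}

\begin{proof}
Given $s$, choose $k$ with $h(s)=h_k(s)$. The function $h-h_k$ has a minimum at $s$, so $a_h(s)\ge a_{h_k}(s)\ge-\mu(s)$. Hence
\begin{equation}\label{eq:onesided}
|a_h|\le a_h+2\mu.
\end{equation}
Choose a finite set $T$, containing the support of $\mu$, such that $h$ agrees with some $h_k$ on each component of $\R\setminus T$. We call the components cells, and label each cell with one such $k$. The function $a_h$ is supported in $T$.

Let $I$ be a cell to the left of a cell $I'$ with label $k$, and let $T'$ be the set of points of $T$ between them. Suppose that $I$ also has label $k$, or that $I$ is the leftmost cell, on which all slopes vanish. In both cases $h$ and $h_k$ have equal slopes on $I$ and equal slopes on $I'$. Therefore $\sum_{T'}a_h=\sum_{T'}a_{h_k}\le\sum_{T'}\mu$, and (\ref{eq:onesided}) yields
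\begin{equation}\label{eq:loop}
\sum_{s\in T'}|a_h(s)|\le3\sum_{s\in T'}\mu(s).
\end{equation}

Let $\Sigma:=\{s:3\mu(s)>m\lambda\}$. Inequality (\ref{eq:loop}) applies to the points of $T$ to the left of $\Sigma$, and to all of $T$ if $\Sigma$ is empty. Next consider the component of $\R\setminus\Sigma$ whose left endpoint is a given $s\in\Sigma$. Start at its first cell and jump to its last cell with the same label. Then step over one point of $T$ to the following cell, and repeat until the last cell of the component is reached.

A label that has been left never occurs again in the component. So we step over at most $m-1$ points. These points and $s$ contribute at most $m\lambda$ to $\Psi_\lambda(h)$, and the points that were jumped over obey (\ref{eq:loop}). In total,
\[
\Psi_\lambda(h)\le m\lambda\,\#\Sigma+3\sum_{s\notin\Sigma}\mu(s),
\]
which is the first inequality.

For $\theta=0$ the second inequality follows by letting $\lambda\to\infty$. For $\theta>0$, integrate the first against $\lambda^{r-2}d\lambda$ and use
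\[
\int_0^\infty\min(a,\lambda)\lambda^{r-2}\,d\lambda=\frac{a^r}{r(1-r)},\qquad a\ge0.
\]
This gives $[h]_\theta^r\le3^rm^{1-r}\sum_s\mu(s)^r$, as required.
\end{proof}

\subsection{Distance to a Function with Curvature}

A piecewise linear function can follow a curved one closely only if its slope jumps are widely spread.

\begin{lemma}\label{lem:curved}
Let $f\in C^2([0,1])$ satisfy $|f''|\ge\gamma>0$. Let $\theta>0$, $u\in\cS$ and $V\ge\max([u]_\theta,\gamma)$. Then
\[
\int_0^1|f-u|\,dt\ge2^{-11}\gamma\Bigl(\frac{\gamma}{16V}\Bigr)^{2/\theta}.
\]
\end{lemma}

\begin{proof}
Put $h:=\frac18(\gamma/(16V))^{1/\theta}\le\frac18$ and $\Delta u(t):=u(t+h)-2u(t)+u(t-h)$. Since
\[
\Delta u(t)=\sum_sa_u(s)\sigma(h-|t-s|),
\]
we have $\int_\R|\Delta u|^r\le2h^{1+r}V^r$. By Chebyshev's inequality and $1-r=r\theta$, the set where $|\Delta u|\ge\gamma h^2/2$ has measure at most $2(2Vh^\theta/\gamma)^r=1/4$.

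On $[1/4,3/4]$ we have $|\Delta f|\ge\gamma h^2$. Thus $|\Delta(f-u)|\ge\gamma h^2/2$ on a subset of that interval of measure at least $1/4$. It follows that $4\int_0^1|f-u|\ge\gamma h^2/8$, which is the claim.
\end{proof}

\section{Deep Residual Networks along a Line}\label{sec:line}

We now bound the slope jumps of a ResNet. Fix $x,v\in\R^d$, and apply (\ref{eq:resnet}) to the input $x+\sigma(t)v$, $t\in\R$. Let $u_k(t)$ be the $k$-th state, let $g_k(t):=F_k(u_{k-1}(t))$, and let $y_n(t)$ be the output. All their components belong to $\cS$.

The relation $u_k=\sigma(u_{k-1}+g_k)$ is Lindley's recursion from queueing theory \cite{Lindley}. By induction on $k>m$, it has the componentwise solution
\begin{equation}\label{eq:lindley}
u_k=\max\Bigl\{u_m+\sum_{m<l\le k}g_l,\ \ \max_{m<j\le k}\ \sum_{j<l\le k}g_l\Bigr\}.
\end{equation}
This formula turns a whole run of outer ReLU functions into one maximum. For a vector-valued $u$, let $V_\theta(u)$ be the $\ell^p$ norm of the vector whose entries are the quantities $[\,\cdot\,]_\theta$ of the components of $u$.

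\begin{theorem}\label{thm:line}
Let $\theta\ge0$, let $1\le J\le n$ be an integer, and put $\Lambda:=(3wn/J)^\theta$. Every ResNet with $n$ blocks and fan-in at most $w$ satisfies
\begin{equation}\label{eq:branch}
V_\theta(g_k)\le(3\Lambda)^q\tau_kV_\theta(u_{k-1}),\qquad1\le k\le n,
\end{equation}
and
\begin{equation}\label{eq:state}
V_\theta(u_n)\le\|W_sv\|\,(3\Lambda)^{2J+1}\exp\Bigl((3\Lambda)^{q+2}\sum_{k=1}^n\tau_k\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
We apply (\ref{eq:quasi}) to each row of a matrix $W$ of fan-in at most $w$, and Lemma \ref{lem:max} to $\max(u,0)$. This gives
\[
V_\theta(Wu+b)\le w^\theta\bigl\|\,|W|\,\bigr\|V_\theta(u),\qquad V_\theta(\sigma(u))\le3\cdot2^\theta V_\theta(u).
\]
As $(2w)^\theta\le\Lambda$, inequality (\ref{eq:branch}) follows. The function $W_s(x+\sigma(t)v)+b_s$ has the single slope jump $W_sv$, so $V_\theta(u_0)\le3\Lambda\|W_sv\|$.

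Divide the blocks into $J$ consecutive runs of length at most $\lceil n/J\rceil$, and note that $\lceil n/J\rceil+1\le3n/J$. Consider a run $m<k\le m'$. In each component, (\ref{eq:lindley}) is a maximum of at most $3n/J$ functions. Their slope jumps are all dominated by
\[
\mu:=|a_{u_m}|+\sum_{m<l\le k}|a_{g_l}|,
\]
which is a sum of at most $3n/J$ terms. By Lemma \ref{lem:max}, (\ref{eq:quasi}) and (\ref{eq:branch}),
\[
V_\theta(u_k)\le U_k:=3\Lambda^2V_\theta(u_m)+(3\Lambda)^{q+2}\sum_{m<l\le k}\tau_lV_\theta(u_{l-1}).
\]
This also holds for $k=m$. Hence $U_k\le(1+(3\Lambda)^{q+2}\tau_k)U_{k-1}$, and
\[
V_\theta(u_{m'})\le3\Lambda^2V_\theta(u_m)\exp\Bigl((3\Lambda)^{q+2}\sum_{m<k\le m'}\tau_k\Bigr).
\]
Combining the $J$ runs proves (\ref{eq:state}).
\end{proof}

If the ReLU after the shortcut is omitted, as in \cite{He2}, then (\ref{eq:lindley}) reduces to its first term. Theorem \ref{thm:line}, and with it Theorems \ref{thm:limit} and \ref{thm:lower}, hold for those networks by the same proofs.

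\section{Limits of Deep Residual Networks}\label{sec:limits}

In this section a ResNet has one infinite sequence of blocks with $\sup_kq_k<+\infty$, as in \cite{HZ}. The widths and the fan-in may be unbounded.

\begin{theorem}\label{thm:limit}
Suppose that $\sum_k\tau_k<+\infty$ and that $\cN_n\to f$ pointwise on $[0,1]^d$. Then for every segment from $x$ to $x+v$ in $[0,1]^d$ there are $t_j\in[0,1]$ and $a_j\in\R$ such that
\begin{equation}\label{eq:hinge}
f(x+tv)=f(x)+\sum_{j=1}^\infty a_j\sigma(t-t_j)\quad(0\le t\le1),\qquad\sum_{j=1}^\infty|a_j|<+\infty.
\end{equation}
In particular, $f$ is affine on every open convex set on which it is differentiable.
\end{theorem}

\begin{proof}
We use Theorem \ref{thm:line} with $\theta=0$ and $J=1$, so that $\Lambda=1$ whatever the fan-in. It provides a constant $C$ such that $V_0(u_k)\le C$, $V_0(g_k)\le C\tau_k$ and $[y_k]_0\le C$ for all $k$.

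Put $\delta_m:=\sum_{k>m}\tau_k$, and fix one component of the state. For $n>m$, formula (\ref{eq:lindley}) reads $u_n=\max(u_m+g,h)$. Here $[g]_0\le C\delta_m$, and $[h]_0\le3C\delta_m$ by Lemma \ref{lem:max}. Let $K_m$ be the number of slope jumps of $u_m$. Apply the first inequality of (\ref{eq:max}) to this maximum of two functions, with $\mu=|a_{u_m}|+|a_g|+|a_h|$. We obtain
\[
\Psi_\lambda(u_n)\le2\lambda K_m+12C\delta_m,\qquad n>m.
\]
Let $n\to\infty$, then $\lambda\to0$, and then $m\to\infty$. The functional $\Psi_\lambda$ is subadditive, and $\Psi_\lambda(cu)\le\max(1,|c|)\Psi_\lambda(u)$. Summing over the components therefore gives
\begin{equation}\label{eq:tight}
\lim_{\lambda\to0}\ \limsup_{n\to\infty}\Psi_\lambda(y_n)=0.
\end{equation}

On $[0,1]$ write $y_n(t)=y_n(0)+\sum_ja_{n,j}\sigma(t-t_{n,j})$, where $t_{n,j}\in[0,1]$ and $|a_{n,1}|\ge|a_{n,2}|\ge\cdots$, the list being completed by zeros. Then $|a_{n,j}|\le C/j$, and so
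\[
\sum_{j>K}|a_{n,j}|\le\Psi_{C/K}(y_n).
\]
Pass to a subsequence along which $a_{n,j}\to a_j$ and $t_{n,j}\to t_j$ for every $j$. By Fatou's lemma, $\sum|a_j|\le C$. By (\ref{eq:tight}), the tails of the sums are uniformly small for large $n$. We may thus pass to the limit and obtain (\ref{eq:hinge}).

At $t\in(0,1)$ the one-sided derivatives of the series differ by $\sum_{j:t_j=t}a_j$. If $f$ is differentiable along the segment, all these sums vanish, and $f$ is affine there. A function that is affine on every segment of a convex set is affine on that set.
\end{proof}

For $d=1$ the theorem characterizes the limits. Indeed, given a series (\ref{eq:hinge}), start from the state $(t,\sum_j|a_j|)$, and let the $j$-th block add $a_j\sigma(t-t_j)$ to the second coordinate. The state remains nonnegative, and $\tau_j=|a_j|$. We now show that nothing weaker than summability restricts the continuous limits.

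\begin{theorem}\label{thm:dichotomy}
For a sequence $\epsilon_k\ge0$, the following statements are equivalent.
\begin{enumerate}
\item[(a)] $\sum_k\epsilon_k=+\infty$.
\item[(b)] Some non-affine function in $C^1([0,1]^d)$ is the pointwise limit of a ResNet with $\tau_k\le\epsilon_k$.
\item[(c)] Every function in $C([0,1]^d)$ is the uniform limit of a ResNet with $\tau_k\le\epsilon_k$, with $D=d+1$, and with one hidden neuron in each block.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (c) implies (b), and (b) implies (a) by Theorem \ref{thm:limit}. Assume (a), and let $f$ be continuous. Finite sums of neurons $a\sigma(u\cdot x+b)$ are dense in $C([0,1]^d)$ by \cite{LLPS}. Hence $f=\sum_jf_j$, where each $f_j$ is such a sum and $\sum\|f_j\|_{L^\infty}<+\infty$.

Replace $f_j$ by $m_j$ copies of $f_j/m_j$. Take $m_j$ so large that the uniform norms of the neurons in one copy add up to at most $2^{-j}$. Listing the neurons copy by copy gives a series that converges uniformly to $f$. By (a), each neuron can be divided into nonnegative multiples over finitely many consecutive blocks, so that the part in block $k$ has weight at most $\epsilon_k$.

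The new partial sums $s_n$ still converge uniformly to $f$, and are bounded in absolute value by some $R$. The states $(x,R+s_n(x))$ are nonnegative, so the outer ReLU does not alter them.
\end{proof}

The absolute values in the definition of $\tau_k$ cannot be dropped when $p=2$ and the widths are unbounded. To see this, put
\[
\phi(t):=t(1-t),\qquad S_N(t):=\operatorname{dist}(Nt,2\mathbb Z),\qquad0\le t\le1.
\]
Then $\phi=\sum_{k\ge1}4^{-k}S_{2^k}$ by \cite{Yarotsky}. For $N=2^k$, let a first hidden layer compute $N^{-1/2}\sigma(t-j/N)$, $0\le j\le N$. The second differences at the odd indices form a vector $z$ with at most one nonzero entry, equal to $N^{-3/2}S_N(t)$. Let a second hidden layer compute $\sigma(\pm Hz)$, where $H$ is an orthogonal Hadamard matrix. The sum of its $N$ outputs, multiplied by $\sqrt2/N$, is $N^{-2}S_N(t)$. The product of the three spectral norms is $O(N^{-1/2})$. These blocks satisfy (\ref{eq:HZ}) and have the limit $\phi$.

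\section{Residual Networks of Small Total Weight}\label{sec:construction}

We turn to the constructions. Throughout this section,
\begin{equation}\label{eq:size}
q\ge2,\qquad w\ge2d+7,\qquad D\ge5d+15.
\end{equation}

\subsection{From Circuits to Residual Networks}

\begin{definition}{\bf (Circuits)}
A stage of size $\nu$ is a map
\[
G(y)=c+\sum_{j=1}^\nu a_j\sigma(u_j\cdot y+b_j)
\]
between Euclidean spaces of dimension at most $2d+7$. A cost of the stage is a positive upper bound for $\sum_j\|a_j\|_1\|u_j\|_1$. A circuit of length $s$ is a scalar-valued composition $G_s\circ\dots\circ G_1$ of stages with costs $\kappa_1,\dots,\kappa_s$. Its size is the sum of their sizes, and its price is $s(\kappa_1\cdots\kappa_s)^{1/s}$.
\end{definition}

On a bounded set, a stage can copy a coordinate with one neuron at cost $1$, since $y=\sigma(y+R)-R$ for large $R$. Multiplying a circuit of length $s$ by $\lambda>0$ multiplies its price by $\lambda^{1/s}$.

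\begin{lemma}\label{lem:embed}
A finite sum of circuits on $[0,1]^d$, with lengths $s_i$ and sizes $\nu_i$, is computed exactly by a ResNet with $\|W_s\|=\|W_o\|=1$. The network has at most $\sum_i(\nu_i/w+3s_i)$ blocks, and its total weight is at most the sum of the prices.
\end{lemma}

\begin{proof}
In a circuit, replace each $G_j$ by $\lambda_jG_j(\cdot/\lambda_{j-1})$, where $\lambda_j>0$ and $\lambda_0=\lambda_s=1$. This preserves the function, and the $\lambda_j$ can be chosen to make all costs equal. Their sum is then the price.

The state consists of the input, two registers of dimension $2d+7$, and an accumulator. The first stage reads the input. Each later stage reads the register that was written last, and that register is then cleared. The last stage adds its value to the accumulator, and every other stage adds its value to an empty register. The circuits are run one after another.

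A stage never writes to the coordinates that it reads. It can therefore be divided into at most $\nu/w+1$ two-layer blocks, each with at most $w$ neurons. In one such block, let $c_j:=\|a_j\|_1\|u_j\|_1$. Neurons with $c_j=0$ are constant and can be absorbed into the bias. Rescale the others so that $\|u_j\|_1=c_j^{1/p}$ and $\|a_j\|_1=c_j^{1-1/p}$. By H\"older's inequality,
\[
\bigl\|\,|W_1|\,\bigr\|\le\Bigl(\sum c_j\Bigr)^{1/p},\qquad\bigl\|\,|W_2|\,\bigr\|\le\Bigl(\sum c_j\Bigr)^{1-1/p}.
\]
So the weight of the block is at most $\sum c_j$.

Finally, let $R$ bound the absolute values of all coordinates at all times and for all inputs. Store every coordinate shifted by $R$, and adjust the biases accordingly. The stored values lie in $[0,2R]$, where the outer ReLU has no effect. A register is cleared by two blocks of weight zero. The first has bias $-2R$ on the register, so that the outer ReLU sets it to zero. The second has bias $R$ there.
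\end{proof}

\subsection{Polynomials}

We use the sawtooth construction of \cite{Yarotsky}, with many teeth in each step as in \cite{LSYZ}. The point is that a step has bounded cost, however many teeth it has.

Let $\phi_N$ be the piecewise linear interpolant of $\phi$ at the points $j/N$. Then $\phi=\phi_N+N^{-2}\phi\circ S_N$. Hence for $0\le y\le\rho$ the step
\begin{equation}\label{eq:step}
y'=\rho N^{-2}S_N(y/\rho),\qquad z'=z+\rho\,\phi_N(y/\rho),\qquad\rho'=\rho N^{-2}
\end{equation}
preserves the quantity $z+\rho\phi(y/\rho)$, and $0\le y'\le\rho'$. Both $y'$ and $z'-z$ are linear combinations of the $N$ functions $\sigma(y-j\rho/N)$, $0\le j<N$. The slopes of $y'$ are $\pm1/N$, and those of $z'-z$ decrease within $[-1,1]$. The absolute values of the coefficients therefore add up to at most $2$ and $3$, respectively.

\begin{lemma}\label{lem:poly}
For each polynomial $P$ in $m\le2d+1$ variables there is a positive integer $B$ with the following property. For all integers $k\ge1$ and $N\ge2$, some circuit of length $Bk$ approximates $P$ on $[-1,1]^m$ within $BN^{-2k}$. Each of its stages has size at most $BN$ and cost at most $B$.
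\end{lemma}

\begin{proof}
Starting from $(y,z,\rho)=(t,0,1)$, $k$ steps (\ref{eq:step}) compute $\phi(t)$ with an error in $[0,N^{-2k}/4]$. For $a,b\in[-1,1]$,
\[
ab=4\phi\Bigl(\frac{2+a-b}4\Bigr)-4\phi\Bigl(\frac{2+a+b}4\Bigr).
\]
Compute the two terms in parallel, and truncate the result by $t\mapsto\sigma(t+1)-\sigma(t-1)-1$. In $k+2$ stages this gives a number in $[-1,1]$ within $N^{-2k}$ of $ab$.

Form the monomials of $P$ one after another by repeated multiplication, copying the inputs and a running sum from stage to stage. This needs at most $m+6$ coordinates. All factors lie in $[-1,1]$, so the errors within a monomial add up. Copying stages bring the length to exactly $Bk$.
\end{proof}

\subsection{Smooth Functions}

Let $\cU_{K,\alpha}$ be the $d$-fold tensor product of the space of continuous functions on $[0,1]$ that are polynomials of degree at most $\alpha$ on each interval $[j/K,(j+1)/K]$.

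\begin{lemma}\label{lem:spline}
For each integer $\alpha\ge1$ there is an integer $B=B(\alpha,d)$ with the following property. For $u\in\cU_{K,\alpha}$, $k\ge1$ and $N\ge2$, a sum of at most $B$ circuits approximates $u$ uniformly within $B\|u\|_{L^\infty}N^{-2k}$. Each circuit has length $Bk$, size at most $B(K^d+kN)$, and price at most
\[
B^2k\bigl(\|u\|_{L^\infty}K^{2d+1}\bigr)^{1/(Bk)}.
\]
\end{lemma}

\begin{proof}
Put $\psi_0(t):=\sigma(1-|t|)$, and $\psi_j(t):=\psi_0(t)\sigma(t)^j$ for $1\le j<\alpha$. The functions $\psi_j(Kt-g)$, $0\le g\le K$, span the univariate space. On each grid interval, those that do not vanish identically form a basis of the polynomials of degree at most $\alpha$. Therefore
\[
u(x)=C\|u\|_{L^\infty}\sum_{g\in\{0,\dots,K\}^d}\ \sum_{\nu\in\{0,\dots,\alpha-1\}^d}c_{g,\nu}\prod_{i=1}^d\psi_{\nu_i}(Kx_i-g_i),
\]
where $|c_{g,\nu}|\le1$ and $C$ depends only on $\alpha$ and $d$. Split the sum according to $\nu$ and to the residue of $g$ modulo $3$. We construct one circuit for each of the at most $(3\alpha)^d$ nonempty parts.

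Within one part, and for each $i$, the intervals $|Kx_i-g_i|\le1$ are separated by gaps of length $1/K$. Define functions of $x_i$ on these intervals by
\[
\eta_i:=\psi_0(Kx_i-g_i),\qquad\zeta_i:=\sigma(Kx_i-g_i),\qquad\iota_i:=g_i.
\]
Extend them linearly across the gaps and as constants outside. A first stage computes all $\eta_i$, all $\zeta_i$, and $\iota:=\sum_i(K+1)^{i-1}\iota_i$. It has size $O(K)$ and cost $O(K^{d+1})$.

A second stage copies $\eta_i,\zeta_i$ and computes $c(\iota)$. Here $c:\R\to[-1,1]$ is the piecewise linear interpolant of the values $c_{g,\nu}$ at the distinct integers $\sum_i(K+1)^{i-1}g_i$. This stage has size and cost $O(K^d)$.

The part in question equals $c(\iota)\prod_i\eta_i\zeta_i^{\nu_i}$, a monomial in $2d+1$ numbers from $[-1,1]$. Apply Lemma \ref{lem:poly} to it, multiply by $C\|u\|_{L^\infty}$, and append copying stages to reach the length $Bk$. If $B$ is large enough, the product of the costs is at most $\|u\|_{L^\infty}K^{2d+1}B^{Bk}$, and the bounds on the size and the error hold as well.
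\end{proof}

A single fine grid would make the price grow with $K$. We avoid this by using grids whose sizes increase by the factor $2^\alpha$. The prices then form a geometric series whose ratio does not depend on $\alpha$.

\begin{theorem}\label{thm:smooth}
There is a constant $C_d$, depending only on $d$, with the following property. Let $\alpha\ge2d+2$ be an integer, and let $f\in C^\alpha([0,1]^d)$ satisfy $\|f\|_{C^{2d+2}}\le2^\alpha$. If $L(M,A)\ge C_d\alpha$, then
\[
E_f(n,M,A)=O(n^{-\alpha/d})\qquad\mbox{as }n\to\infty.
\]
\end{theorem}

\begin{proof}
For $a\le\alpha$, let $P_{K,a}f\in\cU_{K,a}$ interpolate $f$ on the uniform grid of mesh $1/(aK)$. Taylor's theorem on each cell gives
\[
\|f-P_{K,a}f\|_{L^\infty}\le C(a,d)\|f\|_{C^a}K^{-a}.
\]
Put $\alpha_0:=2d+2$ and $K_i:=2^{\alpha i}$. For $I\ge1$ write $P_{K_I,\alpha}f=u_0+\dots+u_I+u_*$, where
\[
u_0:=P_{1,\alpha_0}f,\qquad u_i:=P_{K_i,\alpha_0}f-P_{K_{i-1},\alpha_0}f,\qquad u_*:=P_{K_I,\alpha}f-P_{K_I,\alpha_0}f.
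\]
The grids are nested, so $u_i\in\cU_{K_i,\alpha_0}$ and $u_*\in\cU_{K_I,\alpha}$. Moreover,
\[
\|u_i\|_{L^\infty}K_i^{2d+1}\le C\,2^{\alpha(2d+3-i)},\qquad\|u_*\|_{L^\infty}K_I^{2d+1}=O(K_I^{-1}).
\]
In this proof $C,C'\ge1$ depend only on $d$, while the constants in $O(\cdot)$ may also depend on $\alpha$ and $f$.

Apply Lemma \ref{lem:spline} to all these functions with $k=\alpha$ and $N=\lceil K_I^{1/2}\rceil$. Let $B_0:=B(\alpha_0,d)$. The circuits for $u_0,\dots,u_I$ have length $B_0\alpha$, and their prices add up to at most
\[
B_0^3\alpha\,C\sum_{i=0}^\infty2^{(2d+3-i)/B_0}\le C'\alpha.
\]
The prices of the circuits for $u_*$ tend to zero as $I\to\infty$.

Take $C_d:=\max(4C',2B_0)$, and divide all circuits by $A$. By (\ref{eq:A}), the sum of the prices becomes at most $2C'\alpha M/L+o(1)$, which is at most $M$ for large $I$. Apply Lemma \ref{lem:embed} and multiply the output layer by $A$.

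The resulting network has $O(K_I^d+IN)=O(K_I^d)$ blocks. Since $\sum_i\|u_i\|_{L^\infty}+\|u_*\|_{L^\infty}=O(1)$, its error is $O(K_I^{-\alpha}+N^{-2\alpha})=O(K_I^{-\alpha})$. Choosing $I$ as large as the bound of $n$ blocks permits completes the proof.
\end{proof}

\section{Convergence Rates of Deep Residual Networks}\label{sec:rates}

We can now determine how fast a ResNet can converge. The lower bound comes first, and it does not require (\ref{eq:size}).

\begin{theorem}\label{thm:lower}
There is a constant $C_q$, depending only on $q$, with the following property. For every non-affine $f\in C^2([0,1]^d)$ there are $c_f,C_f>0$, depending only on $f$, such that
\begin{equation}\label{eq:lower}
\|f-\cN_n\|_{L^1([0,1]^d)}\ge\frac{c_f}{D^2}\Bigl(\frac{3wn}{L}\Bigr)^{-C_qL-C_f}
\end{equation}
for every ResNet with fan-in at most $w$, total weight at most $M$, $\|W_o\|\|W_s\|\le A$, and $n\ge L=L(M,A)$.
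\end{theorem}

\begin{proof}
The Hessian of $f$ is nonzero at some interior point. Hence there are a ball $\Omega$, a vector $v$ with $\|v\|_1\le1$, and $\gamma\in(0,1]$ such that
\[
x+tv\in[0,1]^d,\qquad\Bigl|\frac{d^2}{dt^2}f(x+tv)\Bigr|\ge\gamma\qquad(x\in\Omega,\ 0\le t\le1).
\]
Put
\[
N:=\frac{3wn}L,\qquad\Lambda:=2\Bigl(\frac LM\Bigr)^{1/(q+2)}\ge2,\qquad\theta:=\frac{\log\Lambda}{\log N}.
\]
Then $N^\theta=\Lambda$ and $(3\Lambda)^{q+2}M=6^{q+2}L$. Fix $x\in\Omega$. By (\ref{eq:quasi}) and H\"older's inequality, $[y_n]_\theta\le D^\theta\|W_o\|V_\theta(u_n)$. Theorem \ref{thm:line} with $J=L$ gives
\[
[y_n]_\theta\le V:=D^\theta A\,(3\Lambda)^{2L+1}\exp(6^{q+2}L).
\]
By the definition of $L$, we have $A\le(2L/M)^L\le\Lambda^{(q+2)L}$. Since $\Lambda\ge2$, it follows that
\[
16V/\gamma\le D^\theta\Lambda^{(C_qL+C_f)/2},
\]
where $C_f:=2\log_2(16/\gamma)$ and $C_q$ depends only on $q$. As $\Lambda^{1/\theta}=N$, Lemma \ref{lem:curved} yields
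\[
\int_0^1|f-\cN_n|(x+tv)\,dt\ge2^{-11}\gamma D^{-2}N^{-C_qL-C_f}.
\]
Integrating over $x\in\Omega$ proves (\ref{eq:lower}) with $c_f=2^{-11}\gamma|\Omega|$.
\end{proof}

Together with the constructions, this gives the main theorem of the paper.

\begin{theorem}\label{thm:main}
Assume (\ref{eq:size}), and let $L=L(M,A)$.
\begin{enumerate}
\item[(a)] Let $f$ be a non-affine polynomial. There are positive constants $c,C,L_0$, independent of $n,w,M,A$, such that
\[
\Bigl(\frac{3wn}L\Bigr)^{-CL}\le E_f(n,M,A)\le\Bigl(\frac{3wn}L\Bigr)^{-cL}\qquad\mbox{whenever }L_0\le L\le n.
\]
\item[(b)] There are positive constants $c,C$, depending only on $d$ and $q$, with the following property. For every non-affine $f\in C^\infty([0,1]^d)$ there is $L_0$ such that, for fixed $D,w,M,A$ with $L\ge L_0$,
\[
n^{-CL}\le E_f(n,M,A)\le n^{-cL}\qquad\mbox{for all large }n.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
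Both lower bounds follow from Theorem \ref{thm:lower}. In (a) we use $3wn/L\ge3$ to absorb the constants. In (b) we take $L_0>C_f/C_q$ and $C=2C_q$.

For the upper bound in (a), let $B$ be given by Lemma \ref{lem:poly} for $f$. Take $k:=\lfloor L/(6B^2)\rfloor$ and $N:=\lfloor3wn/L\rfloor$, and divide the circuit by $A$. By (\ref{eq:A}), its price is then at most
\[
B^2kA^{-1/(Bk)}\le2B^2kM/L\le M.
\]
Lemma \ref{lem:embed} realizes it with at most $Bk(BN/w+3)\le6B^2kn/L\le n$ blocks. After the output layer is multiplied by $A$, the error is at most $BN^{-2k}$. This has the required form when $L_0$ is large.

For the upper bound in (b), apply Theorem \ref{thm:smooth} with $\alpha:=\lfloor L/C_d\rfloor$. Its hypotheses hold when $L_0$ is large, and we may take $c=1/(2dC_d)$.
\end{proof}

In particular, take $A=1$ and let $\alpha$ be large. By Theorems \ref{thm:smooth} and \ref{thm:lower}, a total weight proportional to $\alpha$ is both necessary and sufficient to reach the rate $n^{-\alpha/d}$ for every function in the unit ball of $C^\alpha$.

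We close by returning to a single network to which blocks are added one at a time.

\begin{theorem}\label{thm:single}
Consider an infinite ResNet with bounded fan-in and bounded $q_k$, and a non-affine $f\in C^2([0,1]^d)$. Put $e_n:=\|f-\cN_n\|_{L^\infty}$.
\begin{enumerate}
\item[(a)] If $\tau_k\to0$, then $e_n\ge\exp(-o(n))$.
\item[(b)] Let $0<\beta\le1$ and $M_n:=\sum_{k\le n}k^{-\beta}$. If $\tau_k\le k^{-\beta}$, then $e_n\ge\exp(-CM_n\log n)$ for some $C$ and all large $n$.
\item[(c)] For $0<\beta\le1$ and $f(t)=t(1-t)$, there is a ResNet with $D=3$, one hidden neuron per block and $\tau_k\le k^{-\beta}$, whose states converge uniformly, such that $e_n\le\exp(-cM_n\log n)$ for some $c>0$ and all large $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $A:=\max(1,\|W_o\|\|W_s\|)$. Apply Theorem \ref{thm:lower} with $M:=\max(1,\log_2A,\sum_{k\le n}\tau_k)$, so that $L=\lceil M\rceil$. In (a) we have $L=o(n)$, and hence $L\log(3wn/L)=o(n)$. In (b) we have $L=O(M_n)$. This proves both lower bounds.

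For (c), start from the state $(t,0,0)$ and repeat the step (\ref{eq:step}). The first two coordinates alternate as $y$ and $y'$, and the third is $z$. A step that begins at block $k$ uses $N=\lceil2k^\beta\rceil$. Apply its $2N$ neurons one after another, those with positive coefficients first. Each coordinate that is written then rises and afterwards falls to a nonnegative final value, so the outer ReLU has no effect.

Divide each neuron over consecutive blocks, giving block $l$ the full weight $l^{-\beta}$ except possibly for the last one. One further block, with bias $-\rho$, clears the old coordinate $y$. The blocks occupied by the step thus satisfy
\[
\sum l^{-\beta}\le5+(2N+1)k^{-\beta}\le12.
\]
During the step, every coordinate of the state is within $4\rho$ of the corresponding coordinate of $(0,0,f(t))$.

For large $n$ we have $\sum_{\sqrt n<l\le n}l^{-\beta}\ge M_n/3$. These blocks therefore contain at least $M_n/36-2$ complete steps. Each of them multiplies $\rho$ by at most $n^{-\beta}$, and (c) follows.
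\end{proof}

For smooth targets, a ResNet with $n$ blocks, total weight $M$ and bounded outer layers thus acts as a network of depth about $M$. Making the blocks smaller and more numerous increases its effective width and leaves its effective depth unchanged. This is a rigorous counterpart of the observation in \cite{VWB}. We have not determined the best constants in the exponents, and for $d\ge2$ we do not claim that (\ref{eq:hinge}) is sufficient for a function to be a limit.

\end{document}
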